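\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\debt}{\mathit{debt}}
\newcommand{\first}{\mathit{first}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\outv}{\mathit{out}}
\newcommand{\inv}{\mathit{in}}

\begin{document}
\title{Polylogarithmically Many Topological Sweeps Suffice for Directed Shortest Paths with Polynomially Bounded Integer Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shortest paths in an acyclic graph need no heap: one sweep in topological order finds them. We show that polylogarithmically many sweeps find exact single source shortest paths in every directed graph with polynomially bounded positive integer weights. The sweeps run on auxiliary acyclic graphs of near-linear size. Everything else takes near-linear work and polylogarithmic parallel time. The algorithm is randomized and never returns a wrong answer. The previous reduction to acyclic graphs, by Haeupler, Jiang and Saranurak, has overhead $n^{o(1)}$ on graphs with $n$ vertices.

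Our method keeps a lower bound on the cost of every vertex. Each sweep raises the lower bounds, and the lower bounds determine the order of the next sweep. The sweeps can be replaced by $(1+\Theta(1/\log n))$-approximate sweeps, or by exact computations on undirected graphs, still with polylogarithmic overhead. As an application, shortest paths with arbitrary positive real weights can be computed in near-linear expected time with no random access to memory, using addition, subtraction and comparison of weights.
\end{abstract}

\section{Introduction}

In the single source shortest path (SSSP) problem we are given a weighted directed graph with $n$ vertices and $e$ edges, and a source $v_0$. For every vertex $x$ we want $\cost[x]$, the least weight of a path from $v_0$ to $x$.

Dijkstra's algorithm \cite{dijkstra} consults a heap $n$ times to decide which vertex to explore, and each decision depends on the earlier ones. In an acyclic graph there is nothing to decide once a topological order is known. We call the computation of all costs in an acyclic graph with a given topological order a {\em sweep}. Garg \cite{garg} attacked the sequential bottleneck of Dijkstra's algorithm with two ideas: explore in topological order whenever possible, and keep lower bounds on the costs along with the upper bounds. His algorithm $SP_1$ handles an acyclic graph in one iteration of its outer loop, but on graphs with cycles it can degenerate into Dijkstra's algorithm. How much of the bottleneck is really due to cycles?

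We show that the two ideas, used together, reduce the price of cycles to a polylogarithmic factor. For integer weights in $[1,W]$, our randomized algorithm computes all costs exactly with $O(\log^9(nW))$ sweeps (Theorem~\ref{thm:main}). Up to factors polynomial in $\log(nW)$, each swept graph has the size of the input, and the rest of the algorithm takes linear work and constant parallel time.

We present four algorithms, $TS_1$ to $TS_4$, each built on the previous one. They use a structure that we call a {\em ladder}. It is an increasing sequence of vectors, all satisfying the triangle inequality on every edge, in which each step changes only vertices that are close to one another. Algorithm $TS_1$ uses ladders and one sweep to find lower bounds within a polylogarithmic factor of the costs. A standard way to finish is to subtract the lower bounds from the weights and repeat. The difficulty is that this changes distances by unbounded factors, so a structure built for the old weights appears to be useless. Our main observation is that a ladder for the new weights can be read off from the original ladder by componentwise minimum and maximum. This gives the exact algorithm $TS_2$. Algorithm $TS_3$ uses $TS_2$ to build the ladders themselves. Algorithm $TS_4$ is the application to real weights and sequential memory.

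There are three limitations. First, the ladders are built with randomness. Second, the bound on the number of sweeps needs integer weights and is polylogarithmic in $nW$; for real weights we bound only the sequential running time. Third, we do not speed up the sweep itself. Thus we do not improve the exponents of the parallel algorithms in \cite{rozhon,abps,hlmt}, or the time bounds for random access machines \cite{duan}. We have not tried to optimize the powers of the logarithm.

The closest earlier work is by Haeupler, Jiang and Saranurak \cite{hjs}. For polynomially bounded integer weights they construct an acyclic graph of size $e^{1+o(1)}$ that preserves all distances up to a factor $1+1/\mathrm{polylog}\,n$. They deduce that exact directed SSSP reduces in parallel to approximate SSSP on acyclic graphs, and to exact SSSP on undirected graphs, with overhead $n^{o(1)}$ in work and time. We make the overhead of both reductions polylogarithmic (Theorem~\ref{thm:other}). Acyclic graphs of near-linear size with polylogarithmic distortion were known \cite{ahw,filtser}, but, as noted in \cite{hjs}, this distortion is too large for the reduction from exact to approximate distances in \cite{rozhon}. The graph swept by $TS_1$ is a relative of those in \cite{ahw,filtser}. We reach exact costs without ever building an acyclic graph that is accurate for all pairs.

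There are other approaches to the order of relaxations. Crauser et al.\ \cite{crauser} and Kainer and Tr\"aff \cite{kainer} fix several vertices per iteration, without a sublinear worst case bound on the number of iterations. Yen \cite{yen} alternates sweeps over two fixed acyclic subgraphs and needs a linear number of them. Eppstein \cite{eppstein} shows that an order of relaxations chosen without regard to the weights must have length $\Omega(ne/\log n)$ on some graphs.

We borrow several techniques. Repeated subtraction of approximate lower bounds is due to Klein and Subramanian \cite{ks}; see also \cite{rozhon}. The splitting step of $TS_3$ follows the directed low-diameter decompositions of \cite{bnw,abc}. It uses random prefixes as in \cite{schudy}, a harmonic sum as in \cite{frt}, and overlapping parts as in \cite{fineman,pathcover,li}. Its three-way split is that of Li \cite{li}. A ladder can be viewed as a version of the path covers of \cite{pathcover} that is expressed by vectors in place of paths. Building long-range structures from short-range ones is also the plan of \cite{hjs}. The view of lower bounds as points of a lattice appears in \cite{garglattice}.

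Algorithm $TS_4$ is related to work on external memory. Cao and Fineman \cite{cao} find topological orders and strong components within a polylogarithmic factor of the cost of scanning the input. Dhulipala, Giliberti and Li \cite{dgl} achieve this deterministically for undirected SSSP with polynomial aspect ratio. Our algorithm is randomized, but it handles directed graphs and real weights, and it needs only a constant number of tapes. It therefore also gives near-linear randomized Turing machines and circuits (Theorem~\ref{thm:tape}).

\section{Background and Notation}

The input $G=(V,E,w)$ has $n\ge 2$ vertices and no loops or parallel edges. Until Section~\ref{sec:tape} its weights are integers in $[1,W]$. (Zero weights can be allowed: replace $w$ by $nw+1$, then divide the costs by $n$ and round down.) Auxiliary graphs have nonnegative weights and may have parallel edges. We write $\dist(u,v)$ for distance, and $\dist(S,v)$ and $\dist(v,S)$ for distance from and to a set $S$. The {\em round trip} between $u$ and $v$ is $\dist(u,v)+\dist(v,u)$.

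Let $\Lambda$ be the least power of two with $\Lambda\ge 2\log_2(nW)+12$. We use the following parameters, all powers of two:
\begin{gather*}
M=8\Lambda,\qquad Q=M\Lambda,\qquad \kappa=64\Lambda^2,\\
\gamma=32\kappa Q,\quad \lambda=4\gamma,\quad \alpha=2\lambda\Lambda,\quad \Delta_\ell=\lambda 2^\ell .
\end{gather*}
Note that $\alpha=O(\Lambda^5)$.

A {\em sweep} takes an acyclic graph with nonnegative integer weights and a topological order that starts with the source. It returns all costs. Independent sweeps can be merged into one by identifying their sources and concatenating their orders. By {\em bookkeeping} we mean a PRAM computation on $O(\Lambda)$-bit words with $\Lambda^{O(1)}$ time and $\Lambda^{O(1)}$ work per vertex and edge of the graph at hand. All our bookkeeping consists of arithmetic, sorting and prefix sums.

An integer vector $p$ is {\em feasible} for a graph $H$ if $p[v]\le p[u]+w[u,v]$ for every edge $(u,v)$. For $r\ge0$ let $[p]_r=\min(r,\max(0,p))$, taken componentwise. The next lemma collects standard facts, all immediate from the definition. Part (c) is the reweighting used by Johnson \cite{johnson}.

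\begin{lemma}\label{lem:basic}
(a) Constant vectors are feasible. Feasibility is preserved by adding a constant and by componentwise minimum and maximum.\\
(b) If $p$ is feasible, then $p[v]\le p[u]+\dist(u,v)$. In particular, if $p$ is zero on $S$, then $p[v]\le \dist(S,v)$.\\
(c) Let $C$ be feasible for $H$. Let $H_C$ be $H$ with the nonnegative weights $w[u,v]+C[u]-C[v]$. The distance from $u$ to $v$ in $H_C$ is $\dist(u,v)+C[u]-C[v]$, so round trips are unchanged. A vector $p$ is feasible for $H$ iff $p-C$ is feasible for $H_C$.
\end{lemma}

A {\em ladder of height $R$} is a sequence of feasible vectors
\[ 0=p_0\le p_1\le\dots\le p_q=R, \]
where the first and last vectors are constant. We also allow other intervals of integers as index sets. The {\em block} of step $a$ is $\{v : p_a[v]>p_{a-1}[v]\}$, which may be empty. The {\em load} of $v$ is the number of blocks containing $v$. The {\em width} of the ladder is the largest round trip between two vertices of one block. We store a ladder by listing, for each vertex, the steps that raise it and its new values.

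As a running example, take the edges $(v_0,v_1)$, $(v_1,v_2)$ and $(v_2,v_1)$, all of weight $1$. The ladder $(0,0,0)$, $(4,0,0)$, $(4,4,4)$ has width $2$, and every load is $1$. The ladder
\begin{equation}\label{eq:ex}
\begin{gathered}
(0,0,0),\ (4,0,0),\ (4,1,0),\ (4,1,2),\\
(4,3,2),\ (4,3,4),\ (4,4,4)
\end{gathered}
\end{equation}
has width $0$, but $v_1$ has load $3$. In an acyclic graph, raising the vertices one at a time in topological order gives width $0$ and load $1$ at any height.

\section{Algorithm $TS_1$: Using One Sweep to Obtain Lower Bounds}

Let $H$ have nonnegative integer weights, and let $S$ be a nonempty set of sources. In this section we are given ladders $z^0,\dots,z^\ell$ for $H$, where $\ell<\Lambda$. Ladder $z^i$ has height $2^i$ and width at most $\gamma2^i$, and the blocks of $z^0$ have at most one vertex. Let $B^i_a$ be the block of step $a$ of $z^i$.

The idea is to visit the blocks of $z^\ell$ in order, within each of them the blocks of $z^{\ell-1}$ in order, and so on. When a path cannot follow this order, we pay for the width of an enclosing block. The values of the ladder show that the path has already travelled far enough to afford it.

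Let $\first_i(v)$ be the first step that raises $v$ in $z^i$. If $z^i_{a-1}[v]<2^i$, let $\nxt_i(v,a)$ be the first step $b\ge a$ that raises $v$. Just before these two steps, $v$ has the values $0$ and $z^i_{a-1}[v]$ respectively.

A {\em cell of level $j$} is a tuple $\mathbf a=(a_\ell,\dots,a_j)$ such that $B^\ell_{a_\ell}\cap\dots\cap B^j_{a_j}$ is nonempty. We write $v\in\mathbf a$ if $v$ is in this intersection. A cell of level $0$ contains exactly one vertex. For any vertex $v$, in the cell or not, let
\[ \debt(v,\mathbf a)=\sum_{i=j}^{\ell} z^i_{a_i-1}[v]. \]
The {\em cell graph} has a new source, one node for each cell, and three kinds of edges.
\begin{enumerate}
\item For each $s\in S$, an edge of weight $0$ goes from the source to $(\first_\ell(s),\dots,\first_0(s))$.
\item For each cell $(a_\ell,\dots,a_j)$ with $j<\ell$, an edge of weight $\gamma2^{j+1}$ goes to $(a_\ell,\dots,a_{j+1})$.
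\item Let $(u,v)$ be an edge of $H$, and let $\mathbf a$ be a cell with $u\in\mathbf a$ and $v\notin\mathbf a$. Let $i$ be the largest index with $v\notin B^i_{a_i}$. If $z^i_{a_i-1}[v]<2^i$, an edge of weight $w[u,v]$ goes from $\mathbf a$ to the cell
\begin{multline*}
(a_\ell,\dots,a_{i+1},\nxt_i(v,a_i),\\ \first_{i-1}(v),\dots,\first_0(v)),
\end{multline*}
whose only vertex is $v$.
\end{enumerate}
Pad every tuple on the right with $\infty$ to length $\ell+1$, and sort lexicographically. With the source in front, this is a topological order. For edges of the third kind, this holds because $\nxt_i(v,a_i)>a_i$.

Algorithm $TS_1$ sweeps the cell graph to get the cost $D[\mathbf a]$ of each cell. It returns the vector
\[ U[v]=\min\Big(\Delta_\ell,\ \min_{\mathbf a\ni v}\big(D[\mathbf a]+\lambda\,\debt(v,\mathbf a)\big)\Big). \]
We first show that $U$ is an upper bound, up to the cap $\Delta_\ell$.

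\begin{lemma}\label{lem:upper}
$U$ is zero on $S$, and $U[v]\ge\min(\Delta_\ell,\dist(S,v))$ for all $v$.
\end{lemma}
\begin{proof}
The edge of the first kind for $s\in S$ enters a cell in which $s$ has no debt, so $U[s]=0$. For the inequality, it suffices to show that every path from the source to a cell $\mathbf a$ has weight at least $\dist(S,v)$ for {\em every} $v\in\mathbf a$. We use induction along the path. An edge of the first kind enters a cell whose only vertex is in $S$. An edge of the second kind leaves a cell containing some vertex $u$. Every vertex of the cell it enters shares a block of $z^{j+1}$ with $u$, and so is within distance $\gamma2^{j+1}$ from $u$. An edge of the third kind has weight $w[u,v]$ and goes from a cell containing $u$ to a cell containing only $v$.
\end{proof}

The debts ensure that $U/\alpha$ is a lower bound.

\begin{lemma}\label{lem:smooth}
$U[v]\le U[u]+\alpha\, w[u,v]$ for every edge $(u,v)$ of $H$.
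\end{lemma}
\begin{proof}
This is clear if $U[u]=\Delta_\ell$. Otherwise, $U[u]=D[\mathbf a]+\lambda\,\debt(u,\mathbf a)$ for some cell $\mathbf a\ni u$. We claim that
\begin{equation}\label{eq:key}
U[v]\le D[\mathbf a]+w[u,v]+\lambda\,\debt(v,\mathbf a).
\end{equation}
If $v\in\mathbf a$, this follows from the definition of $U$. If not, let $i$ be the largest index with $v\notin B^i_{a_i}$. There are three cases.

Suppose that $z^i_{a_i-1}[v]<2^i$. Then an edge of weight $w[u,v]$ leads from $\mathbf a$ to a cell containing $v$. The debt of $v$ in that cell is $\sum_{k\ge i}z^k_{a_k-1}[v]\le\debt(v,\mathbf a)$.

Suppose that $z^i_{a_i-1}[v]=2^i$ and $i<\ell$. Then $v$ belongs to $\mathbf b=(a_\ell,\dots,a_{i+1})$. Edges of the second kind lead from $\mathbf a$ to $\mathbf b$ with total weight less than $\gamma2^{i+2}=\lambda2^i$. Also, $\debt(v,\mathbf b)\le\debt(v,\mathbf a)-2^i$.

Suppose that $z^i_{a_i-1}[v]=2^i$ and $i=\ell$. Then $U[v]\le\lambda2^\ell\le\lambda\,\debt(v,\mathbf a)$.

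Thus (\ref{eq:key}) holds in all cases. A debt is a sum of at most $\Lambda$ feasible vectors, so $\debt(v,\mathbf a)\le\debt(u,\mathbf a)+\Lambda w[u,v]$. The lemma follows because $1+\lambda\Lambda\le\alpha$.
\end{proof}

Let $\mu(v)$ be the product of the loads of $v$ in $z^0,\dots,z^\ell$. Then $v$ is in at most $\Lambda\mu(v)$ cells. Hence the cell graph has $O(\Lambda\sum_v\mu(v))$ nodes and $O(\Lambda\sum_v(1+\deg(v))\mu(v))$ edges, where $\deg$ is the out-degree. In the next section we make $\mu$ constant on average.

\section{Algorithm $TS_2$: Using Lower Bounds to Reorder the Sweep}

A {\em ladder system of level $\ell$} for $H$, where $\ell<\Lambda$, consists of ladders $p^0,\dots,p^\ell$. Ladder $p^i$ has height $Q2^i$ and width at most $\gamma2^i$, all loads are at most $M$, and the blocks of $p^0$ have at most one vertex. We show that one such system supplies the input of $TS_1$ for every graph $H_C$.

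Let $p_0,\dots,p_q$ be a ladder of height $R=Qr$. Extend it to all integer indices by $p_{a+q}=p_a+R$. For a feasible $C$ and an {\em offset} $\theta\in\{0,r,\dots,(Q-1)r\}$, define the {\em window}
\[ z_a=[\,p_a-C-\theta\,]_r . \]
For example, apply this formula to ladder (\ref{eq:ex}) with $r=1$ and $\theta=0$. For $C=(0,1,2)$ the window raises $v_0,v_1,v_2$ once each, in this order. For $C=(0,1,0)$ the order is $v_0,v_2,v_1$. In both cases every edge of weight zero in $H_C$ goes forward.

\begin{lemma}\label{lem:window}
The window is a ladder of height $r$ for $H_C$. Each of its blocks is contained in a block of $p$, and its width in $H_C$ is at most the width of $p$ in $H$. If $v$ has load at most $M$ in $p$, then its load in the window, averaged over the offsets, is at most $1+1/\Lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(a,c), every $z_a$ is feasible for $H_C$. The sequence is nondecreasing. It equals $0$ for all small $a$ and $r$ for all large $a$, so we may restrict it to a finite interval. If $z_a[v]>z_{a-1}[v]$, then $p_a[v]>p_{a-1}[v]$, and the blocks of the extended ladder repeat those of $p$. Round trips are the same in $H$ and $H_C$, which gives the claim on the width.

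The load of $v$ is one plus the number of distinct values $p_a[v]$ in the open interval $(C[v]+\theta,\,C[v]+\theta+r)$. These values form a set of period $R$ with at most $M$ elements per period. The $Q$ intervals are disjoint and lie within one period. Hence the average load is at most $1+M/Q=1+1/\Lambda$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $H$ have $n'$ vertices, $e'$ edges and a ladder system. For any feasible $C$ with entries of $O(\Lambda)$ bits, deterministic bookkeeping finds windows of $p^0,\dots,p^\ell$ whose cell graph has $O(\Lambda n')$ nodes and $O(\Lambda(n'+e'))$ edges, and builds that graph.
\end{lemma}
\begin{proof}
Give $v$ the mass $1/n'+\deg(v)/(n'+e')$. The total mass is at most $2$. For $i=0,\dots,\ell$ in turn, try all $Q$ offsets for $p^i$. Choose the one that minimizes the sum of mass times load, and multiply each mass by that load. By Lemma~\ref{lem:window}, the final total is at most $2(1+1/\Lambda)^\Lambda<6$. Therefore $\sum_v\mu(v)\le6n'$ and $\sum_v\deg(v)\mu(v)\le6(n'+e')$.

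The list of $v$ in a window is computed from $C[v]$ and its list in $p^i$ alone. The pairs $(v,\mathbf a)$ with $v\in\mathbf a$ are enumerated one coordinate at a time with prefix sums. Sorting them numbers the cells in topological order. Each edge of the cell graph is determined by one such pair and the lists of at most one other vertex.
\end{proof}

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}\small\sf
\begin{tabbing}
xx\=xx\=\kill
{\bf var} $C$: vector of integers, initially $0$;\\
{\bf repeat} $\lceil 2\alpha\ln\Delta_\ell\rceil$ times\\
\> choose windows of $p^0,\dots,p^\ell$ for $C$ by Lemma \ref{lem:size};\\
\> $U :=$ result of $TS_1$ on $H_C$, $S$ and these windows;\\
\> {\bf forall} $v$: $C[v] := C[v]+\lfloor U[v]/\alpha\rfloor$;\\
{\bf forall} $v$: output $\min(\Delta_\ell,\ \alpha\lceil C[v]/\alpha\rceil)$;
\end{tabbing}
\end{minipage}}
\caption{Algorithm $TS_2$\label{fig:ts2}}
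\end{figure}

Algorithm $TS_2$ is shown in Fig.~\ref{fig:ts2}. The windows are always cut from the original ladders, so the factor $\alpha$ does not grow from one iteration to the next.

\begin{theorem}\label{thm:search}
Let all weights of $H$ be positive multiples of $\alpha$ with $O(\Lambda)$ bits. Given a ladder system of level $\ell$ with $2^\ell\ge2\Lambda$, algorithm $TS_2$ deterministically computes $\min(\Delta_\ell,\dist(S,v))$ for every $v$. It uses bookkeeping and $O(\Lambda^6)$ sweeps of the size given in Lemma~\ref{lem:size}. The same holds for distances to $S$.
\end{theorem}
\begin{proof}
The loop keeps $C$ nonnegative, feasible and zero on $S$. Indeed, Lemma~\ref{lem:window} shows that the windows are a valid input for $TS_1$. The weights of $H_C$ are integers, so by Lemma~\ref{lem:smooth} the vector $\lfloor U/\alpha\rfloor$ is feasible for $H_C$. It is nonnegative and zero on $S$. Now apply Lemma~\ref{lem:basic}(c). In particular, $C[v]\le\dist(S,v)$ at all times.

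Fix $v$. Let $t=\min(\Delta_\ell,\dist(S,v))$ and $g=t-C[v]$. The distance from $S$ to $v$ in $H_C$ is $\dist(S,v)-C[v]$, so Lemma~\ref{lem:upper} gives $U[v]\ge g$. The gap $g$ starts at no more than $\Delta_\ell$ and never increases. While $g\ge\alpha$, an iteration reduces it by at least $\lfloor g/\alpha\rfloor\ge g/(2\alpha)$. Hence $g<\alpha$ at the end.

All finite distances are multiples of $\alpha$, and so is $\Delta_\ell$, because $2^\ell\ge2\Lambda$. It follows that $t\le\alpha\lceil C[v]/\alpha\rceil\le\dist(S,v)$, and the output is $t$.

There are $O(\alpha\Lambda)=O(\Lambda^6)$ iterations. Each adds at most $\Delta_\ell$ to $C[v]$, so all numbers have $O(\Lambda)$ bits. Finally, if $p$ is a ladder of height $R$, then $R-p_q,\dots,R-p_0$ is a ladder for the reversed graph with the same blocks. This gives distances to $S$.
\end{proof}

\section{Algorithm $TS_3$: Using Short Ladders to Build Tall Ones}

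Multiply all weights of $G$ by $\alpha$. We build a ladder system of level $\Lambda-1$ for $G$, one ladder at a time, with the stronger property that $p^i$ has width at most $\gamma2^i/4$.

If $2^i\le2\Lambda$, the height $Q2^i$ is at most $\alpha$, and hence at most every edge weight. All vectors with entries in $[0,Q2^i]$ are then feasible. We let $p^i$ raise the vertices to full height one at a time.

Now suppose that $p^0,\dots,p^\ell$ are known and $2^\ell\ge2\Lambda$. Put $R=Q2^{\ell+1}$ and $A=\kappa R$. We need a ladder of height $R$ and width at most $\gamma2^{\ell+1}/4=8A$. We construct it recursively on induced subgraphs $G[X]$, always measuring width in $G$.

A {\em split} of $X$ is a pair of vectors $0\le f\le g\le R$, both feasible for $G[X]$. Its {\em left}, {\em middle} and {\em right} sets are
\[ X_1=\{f>0\},\quad X_2=\{f<g\},\quad X_3=\{g<R\}. \]
They cover $X$. Call $v$ {\em fractional} if $f[v]$ or $g[v]$ lies strictly between $0$ and $R$. Any other vertex is in exactly one of the three sets.

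\begin{lemma}\label{lem:glue}
Given a split of $X$ and ladders $p'$ and $p''$ of height $R$ for $G[X_1]$ and $G[X_3]$, there is a ladder of height $R$ for $G[X]$ whose blocks are, in order, subsets of the blocks of $p'$, the set $X_2$, and subsets of the blocks of $p''$.
\end{lemma}
\begin{proof}
First take the vectors $\min(f,p'_a)$, extended by $0$ outside $X_1$. They rise from $0$ to $f$. Then take the vectors $\max(g,p''_a)$, extended by $R$ outside $X_3$. They rise from $g$ to $R$. The blocks are as stated, and it remains to check feasibility on an edge $(u,v)$ of $G[X]$.

Consider a vector of the first group. If $u,v\in X_1$, use Lemma~\ref{lem:basic}(a). If $v\notin X_1$, its value is $0$. If $u\notin X_1$, the value of $v$ is at most $f[v]\le f[u]+w[u,v]=w[u,v]$.

Consider a vector of the second group. If $u,v\in X_3$, use Lemma~\ref{lem:basic}(a). If $u\notin X_3$, its value is $R$. If $v\notin X_3$, the value of $u$ is at least $g[u]\ge R-w[u,v]$.
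\end{proof}

To find a split we need distances inside $X$. The known ladders may have large width in $G[X]$, because short round trips may leave $X$. We repair this with extra edges. For each $i\le\ell$ and each block $B$ of $p^i$ that meets $X$, choose a vertex of $B\cap X$. Join it in both directions to the other vertices of $B\cap X$ by edges of weight $\gamma2^i/4$. Let $G_X$ be $G[X]$ with these $O(M\Lambda|X|)$ edges added.

\begin{lemma}\label{lem:star}
Distances in $G_X$ are at least those in $G$. Theorem~\ref{thm:search} applies to $G_X$ with the restrictions of $p^0,\dots,p^\ell$ to $X$.
\end{lemma}
\begin{proof}
The weight of a new edge is at least the distance between its ends in $G$. This gives the first claim. By Lemma~\ref{lem:basic}(b), it also shows that vectors feasible for $G$ remain feasible for $G_X$. The weight is a power of two and at least $\alpha$, so it is a multiple of $\alpha$. Two vertices of a block of $p^i$ have a round trip of at most four new edges, of total weight at most $\gamma2^i$.
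\end{proof}

Below, $d$ denotes distance in $G_X$ capped at $\Delta_\ell$, which $TS_2$ computes from or to any set. Since $\Delta_\ell>2A$, the cap affects none of our thresholds. The vectors
\begin{align*}
\outv(S,\rho)&=[\,d(S,\cdot)-\rho\,]_R,\\
\inv(S,\rho)&=R-[\,d(\cdot,S)-\rho\,]_R
\end{align*}
are feasible for $G_X$ by the triangle inequality, and hence for $G[X]$. Fig.~\ref{fig:trial} shows one {\em trial} at splitting a nonempty set $X$. The prefix in step 3 is found by binary search, so a trial makes $O(\Lambda)$ calls to $TS_2$.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}\small\sf
\begin{tabbing}
xx\=xx\=\kill
// Step 1: mark vertices whose balls look small\\
draw $32\Lambda$ independent uniform samples $y$ from $X$;\\
mark $v$ {\em out-light} if $d(v,y)\le A$ for at most half of them;\\
mark $v$ {\em in-light} if $d(y,v)\le A$ for at most half of them;\\
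draw $j$ uniformly from $\{0,\dots,\kappa-1\}$;\\[3pt]
// Step 2: split around one vertex\\
{\bf if} some vertex has neither mark {\bf then}\\
\> $c :=$ the first such vertex; $\rho := A+jR$;\\
\> $f := \outv(\{c\},\rho)$; $g := \max(f,\inv(\{c\},\rho))$;\\[3pt]
// Step 3: split around many vertices\\
{\bf else if} at least half of $X$ is out-light {\bf then}\\
\> order the out-light vertices at random; $\rho := jR$;\\
\> $S :=$ the shortest prefix such that $d(S,v)<\rho+R$\\
\>\> for at least $|X|/8$ vertices $v$;\\
\> $f := g := \outv(S,\rho)$;\\
{\bf else} do the same with in-light, $d(v,S)$ and $\inv(S,\rho)$;\\[3pt]
// Step 4: check the balance\\
accept $(f,g)$ if $|X_1|$ and $|X_3|$ are at most $\frac{15}{16}|X|$;
\end{tabbing}
\end{minipage}}
\caption{One trial of algorithm $TS_3$ on a set $X$\label{fig:trial}}
\end{figure}

\begin{lemma}\label{lem:trial}
(a) In every trial, the round trip in $G$ between any two vertices of $X_2$ is at most $8A$.\\
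(b) A trial accepts with probability at least $1/2$.\\
(c) Conditioned on acceptance, each vertex is fractional with probability at most $\pi=1/(64\Lambda)$.
\end{lemma}
\begin{proof}
(a) In step 3 the middle set is empty. In step 2, $f[v]<g[v]$ implies that $d(c,v)$ and $d(v,c)$ are both less than $\rho+R\le2A$. Now use Lemma~\ref{lem:star}.

(b,c) We first bound the unconditional probability that $v$ is fractional. This requires one of the distances defining $f[v]$ and $g[v]$ to lie strictly between $\rho$ and $\rho+R$. A given number does so for at most one value of $j$. In step 2 there are two such distances, and they do not depend on $j$. In step 3, consider the distances between $v$ and {\em all} nonempty prefixes; these do not depend on $j$ either. The $k$th prefix gives a new value only if its last vertex is strictly closer than all earlier ones, which has probability at most $1/k$. So the expected number of distinct values is at most $1+\ln n\le\Lambda/2$. In both steps, $v$ is fractional with probability at most $\Lambda/(2\kappa)=\pi/2$.

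By Markov's inequality, more than $|X|/16$ vertices are fractional with probability at most $8\pi\le1/4$. By Hoeffding's inequality, one of the $2|X|$ sample frequencies in step 1 is off by more than $1/8$ with probability at most $4n\exp(-\Lambda)\le1/4$. Suppose that neither event occurs. We show that the trial accepts.

In step 2, both balls of radius $A$ around $c$ have at least $3|X|/8$ vertices. The set $X_1$ avoids the outgoing ball and $X_3$ avoids the incoming ball, so both are small enough.

In step 3, consider the out-light case; the other is symmetric. The prefix exists because every out-light vertex is at distance $0$ from the full list. We have $X_3=\{v: d(S,v)<\rho+R\}$ and $\rho+R\le A$. Without the last vertex of $S$, this set has fewer than $|X|/8$ elements, and the last vertex adds at most $5|X|/8$. So $|X|/8\le|X_3|\le3|X|/4$. A vertex of $X_1$ is outside $X_3$ or fractional, so $|X_1|\le(7/8+1/16)|X|$.

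This proves (b). Conditioning on acceptance at most doubles a probability, which proves (c).
\end{proof}

Algorithm $TS_3$ builds $p^{\ell+1}$ as follows. It starts with $X=V$, runs $2\Lambda$ independent trials on $X$, takes the first accepted split, and recurses on $X_1$ and $X_3$ unless they are empty. All sets at one depth, and all their trials, are processed together. There are at most $8\Lambda$ depths, because $(16/15)^{8\Lambda}>n$. The ladder is then assembled from the bottom up by Lemma~\ref{lem:glue}. The algorithm reports {\em failure} if a set has no accepted trial, if a vertex is in more than $M$ of the sets at one depth, or if a vertex is in more than $M$ middle sets in total.

If there is no failure, each block of the result is a subset of its own middle set. Hence the loads are at most $M$ and the width is at most $8A$, as required.

\begin{lemma}\label{lem:fail}
The construction of one ladder fails with probability at most $66\Lambda^2n\,4^{-\Lambda}$.
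\end{lemma}
\begin{proof}
At most $8\Lambda\cdot Mn$ sets are processed. Each has no accepted trial with probability at most $4^{-\Lambda}$. This contributes $64\Lambda^2n\,4^{-\Lambda}$.

For the other failures, consider the process that repeats trials until one accepts and never reports failure. It agrees with the algorithm until the algorithm stops. Fix $v$, and let $m(X)$ be the number of middle sets containing $v$ in the recursion started at $X$. If $v\in X$, then $m(X)\ge1$, because the three sets cover $X$ and the recursion is finite. So either of the remaining failures at $v$ implies $m(V)>M$.

Let $y_0=5/4$ and $y_{k+1}=(1-\pi)y_k+\pi y_k^3$. We claim that $\mathbf E[(5/4)^{m(X)}]\le y_k$ whenever $|X|<(16/15)^k$. For $k=0$ the set is empty. For the inductive step, condition on the split. The two recursive calls are then independent. If $v$ is not fractional, it lies in at most one of the three sets, and the expectation is at most $y_k$. Otherwise the expectation is at most $(5/4)y_k^2\le y_k^3$. Lemma~\ref{lem:trial}(c) gives the claim.

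For $1\le y\le2$ we have $y^3-y\le6(y-1)$. Since $6\pi\cdot8\Lambda<1$, induction gives $y_k-1\le(1+6\pi)^k/4<1$ for $k\le8\Lambda$. By Markov's inequality, $\Pr[m(V)>M]\le2(4/5)^{8\Lambda}\le2\cdot4^{-\Lambda}$. Sum over the $n$ vertices.
\end{proof}

After building all the ladders, $TS_3$ calls $TS_2$ on $G$ with $S=\{v_0\}$ and divides the result by $\alpha$. We now have our main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph with integer weights in $[1,W]$, so that $\Lambda=\Theta(\log(nW))$. Algorithm $TS_3$ reports failure with probability at most $1/n$, and otherwise returns the exact cost of every vertex. It performs $O(\Lambda^9)$ sweeps, each on an acyclic graph with $O(n\Lambda^3)$ vertices, $O(e\Lambda^3+n\Lambda^5)$ edges and weights of $O(\Lambda)$ bits. Apart from the sweeps, it takes $(n+e)\Lambda^{O(1)}$ work and $\Lambda^{O(1)}$ parallel time. After a successful run, each further source needs $O(\Lambda^6)$ sweeps and no randomness.
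\end{theorem}
\begin{proof}
Since $2^{\Lambda/2}\ge64nW$ and $2^{\Lambda/2}\ge\Lambda$, all finite distances in the scaled graph are less than $\alpha nW\le\Delta_{\Lambda-1}$. By Theorem~\ref{thm:search}, the last call returns them exactly, and returns $\Delta_{\Lambda-1}$ for the unreachable vertices. The same call serves any other source.

By Lemma~\ref{lem:fail}, the probability of failure is at most $66\Lambda^3n\,4^{-\Lambda}$. This is less than $1/(2n)$, because $2^\Lambda\ge\Lambda^3$ and $2^\Lambda\ge2^{12}n^2$. If samples and orders are generated from $O(\Lambda)$ fair bits per item, with a large enough constant, the probability changes by less than $1/(2n)$.

There are at most $\Lambda$ ladders, $8\Lambda$ depths per ladder, $O(\Lambda)$ successive calls to $TS_2$ per depth, and $O(\Lambda^6)$ sweeps per call. Simultaneous sweeps are merged. At one depth each vertex, and hence each edge of $G$, is in at most $M$ sets. So the graphs $G_X$ have $O(n\Lambda)$ vertices and $O(e\Lambda+n\Lambda^3)$ edges in total. The $2\Lambda$ trials and Lemma~\ref{lem:size} each contribute a further factor $O(\Lambda)$. Forming the graphs $G_X$, evaluating the trials, and applying Lemma~\ref{lem:glue} to the lists of the vertices are all bookkeeping.
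\end{proof}

The theorem treats a sweep as a black box, so other solvers can take its place. Part (a) below uses a transformation from \cite{hxx}, and part (b) is the smoothing method of \cite{rozhon}. We include the proofs so that the sizes and the acyclicity can be checked.

\begin{theorem}\label{thm:other}
There is a constant $c>0$ such that each sweep in Theorem~\ref{thm:main} can be replaced by bookkeeping and either of the following:\\
(a) one exact SSSP computation on an undirected graph;\\
(b) $O(\Lambda^2)$ approximate sweeps, each returning values between $\cost$ and $(1+c/\Lambda)\,\cost$.\\
The new graphs are larger by at most a constant factor and have integer weights of $O(\Lambda)$ bits. Hence, for polynomially bounded integer weights, exact directed SSSP has randomized parallel reductions to both problems with polylogarithmic overhead.
\end{theorem}
\begin{proof}
Number the nodes of the swept graph topologically, with the source $s$ numbered $0$. Let $Z$ be one more than the sum of its weights.

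(a) Replace each edge $(i,j)$ by an undirected edge of weight $w[i,j]+Z(j-i)$. A path from $0$ to $j$ that only goes forward costs its original weight plus $Zj$, which is less than $Z(j+1)$. Any other path costs at least $Z(j+2)$. So the original costs can be read off.

(b) Add an edge of weight $Z$ from $s$ to every other node, and multiply all weights by $4$. The new costs are at most $4Z$ and determine the old ones. Choose an integer $t=O(\Lambda)$ with $t\ge1$ and $4Zt\le2^t$. As in $TS_2$, keep a feasible $C\ge0$ with $C[s]=0$, and let $\dist$ refer to the reweighted graph. For $k=0,\dots,t+1$ we compute an integer vector $U_k\ge t\cdot\dist(s,\cdot)$ with $U_k[s]=0$ and
\begin{equation}\label{eq:sm}
U_k[v]\le U_k[u]+(t+k)\dist(u,v)+2^{t-k}
\end{equation}
for all $u,v$. For $k=t+1$ the last term can be dropped, by integrality. Adding $\lfloor U_{t+1}/(4t)\rfloor$ to $C$ then keeps it feasible and reduces each gap $g=\dist(s,v)$ by at least $\lfloor g/4\rfloor$. After $O(\Lambda)$ such iterations, rounding $C$ up to multiples of $4$ gives the costs.

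Let $U_0$ be $2^t$ on all nodes but $s$. Given $U_k$ with $k\le t$, put $\delta=2^{t-k}$, $\omega=(2t+1)\delta$, and
\[ F[v]=\min_u\big(U_k[u]+(t+k+1)\dist(u,v)\big). \]
By the triangle inequality, any integer vector between $F$ and $F+\delta/2$ that is zero at $s$ can serve as $U_{k+1}$. Let $u$ attain the minimum for $v$. From $F[v]\le U_k[v]$ and (\ref{eq:sm}) we get $U_k[u]\le U_k[v]$ and $\dist(u,v)\le\delta$. By (\ref{eq:sm}) again, every $y$ on a shortest path from $u$ to $v$ has $|U_k[y]-U_k[v]|\le\omega$.

For each integer $j$, copy the subgraph induced by the nodes $y$ with $(j-1)\omega\le U_k[y]<(j+2)\omega$, and multiply its weights by $t+k+1$. Join a new source to each such $y$ by an edge of weight $U_k[y]-(j-1)\omega$. Every node has three copies, and the resulting graph inherits a topological order. In copy $j=\lfloor U_k[v]/\omega\rfloor$, the cost of $v$ is $F[v]-(j-1)\omega<2\omega$. Relative error $1/(8t+4)$ thus gives additive error at most $\delta/2$. Rounding down, and setting the entry of $s$ to zero, gives $U_{k+1}$.
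\end{proof}

\section{Algorithm $TS_4$: Real Weights without Random Access}\label{sec:tape}

Dijkstra's algorithm jumps to an unpredictable adjacency list in each iteration. Algorithm $TS_3$ only sorts and sweeps, and neither operation needs such jumps.

A {\em tape machine} has a constant number of registers and tapes. A register or tape position holds an $O(\log n)$-bit word or a real number. In one step the machine can move a head by one position, read or write, do arithmetic on words, draw a random bit, or add, subtract or compare reals. It can merge sort, and it can keep a recursion stack on a tape.

In this section the weights are positive reals. We give each vertex an initial label $D[v]$, possibly infinite, and compute $\cost[v]=\min_u(D[u]+\dist(u,v))$. A {\em pass} over an ordered partition of the vertices visits the parts in order. For each part, it solves the problem on the induced subgraph with the current labels, and relaxes the edges to later parts. Call the partition {\em valid} if no edge with $\cost[u]+w[u,v]=\cost[v]<\infty$ goes to an earlier part. Shortest paths visit the parts of a valid partition in order. By induction, the solution on each part therefore consists of the true costs.

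\begin{lemma}\label{lem:tape}
Consider a graph with at most $n$ vertices, and with $N$ vertices and edges in total. A tape machine can do each of the following, always correctly, in $N\log^{O(1)}n$ expected steps:\\
(a) a pass, not counting the work inside the parts;\\
(b) SSSP with nonnegative integer weights $n^{O(1)}$;\\
(c) finding the strong components in topological order.
\end{lemma}
\begin{proof}
(a) Copy the subgraph on the first half of the parts to the top of the stack, and process it recursively. Relax all edges from the first half to the second by sorting. Then process the second half recursively. Each of the $O(\log n)$ levels sorts $O(N)$ items.

(b) A sweep is a pass whose parts are single vertices. A PRAM step is simulated by sorting the memory requests together with the memory contents, as in \cite{chiang}. Run $TS_3$ until it does not fail.

(c) Build the ladders for unit weights, taking for $W$ a large constant, so that the last ladder has height more than $\alpha Mk$. Here $k$ is the number of vertices, and the parameters are those of this graph. The entries of that ladder take at most $Mk+1$ values, so two consecutive values $t<t'$ differ by more than $\alpha$. Let $a(v)$ be the first step at which $v$ has value at least $t'$. For an edge $(u,v)$, feasibility gives $p_{a(v)}[u]\ge t'-\alpha>t$, and so $a(u)\le a(v)$. Vertices with equal $a$ share a block, and hence have a finite round trip. Sorting by $a$ gives the components in order.
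\end{proof}

We also obtain valid partitions from estimates. Suppose that $k$ vertices have finite estimates whose errors all lie in one interval of length $\varepsilon$. Sort the estimates and cut at every gap larger than $\varepsilon$. Costs in a later group are strictly larger than those in an earlier one, so these {\em groups} form a valid partition. Costs within a group differ by at most $k\varepsilon$.

Call an edge {\em $\tau$-cyclic} if it lies on a cycle whose edges all have weight at most $\tau$. Such thresholds underlie the component hierarchies of \cite{tarjan,hagerup}. Algorithm $TS_4$ makes a pass over the strong components. A component with no edge or no finite label needs no work. Any other component, with $k$ vertices and $m\ge k$ edges, is solved as in Fig.~\ref{fig:ts4}.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}\small\sf
\begin{tabbing}
xx\=xx\=xx\=\kill
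// Step 1: choose a scale\\
$\tau :=$ least weight with more than $m/2$ $\tau$-cyclic edges;\\
$\eta := \tau/2^h$, where $k^2<2^h\le2k^2$;\\[3pt]
// Step 2: coarse estimates\\
in a copy, contract the $\tau$-cyclic edges, drop loops, and\\
\> keep the least label and the lightest parallel edge;\\
run $TS_4$ on the copy and form groups with $\varepsilon=k\tau$;\\[3pt]
{\bf pass} over these groups $Y$:\\
\> // Step 3: fine estimates\\
\> in a copy of $Y$, subtract the least label from all labels;\\
\> discard labels and edges above $k^2\tau$;\\
\> round the others up to multiples of $\eta$;\\
\> run $TS_3$ on the copy and form groups with $\varepsilon=k\eta$;\\
\> // Step 4: exact costs\\
\> {\bf pass} over these groups $Y'$:\\
\>\> run $TS_4$ on $Y'$ with only its edges lighter than $\tau$;
\end{tabbing}
\end{minipage}}
\caption{Algorithm $TS_4$ on one strong component\label{fig:ts4}}
\end{figure}

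\begin{theorem}\label{thm:tape}
(a) On a tape machine, $TS_4$ solves directed SSSP with positive real weights in $(n+e)\log^{O(1)}n$ expected steps. Its answer is always correct.\\
(b) For positive $b$-bit integer weights, a randomized multitape Turing machine does so in $(n+e)\,b\log^{O(1)}n$ expected time.\\
(c) There are Boolean circuits of size $(n+e)\,b\log^{O(1)}(nb)$ that take such a graph, as a list of edges, together with random bits. They report failure with probability at most $1/2$ and otherwise output all costs.
\end{theorem}
\begin{proof}
(a) Step 2 contracts the strong components of the subgraph of edges of weight at most $\tau$. Contraction does not increase costs. A simple path of the contracted graph can be expanded with fewer than $k$ additional edges of weight at most $\tau$. So the errors lie in an interval of length $k\tau$, the groups $Y$ are valid, and costs in a group differ by at most $k^2\tau$.

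When $Y$ is visited, its least label equals its least cost. Hence no shortest path uses a label or an edge discarded in step 3. Rounding adds at most $k\eta$ to a cost. In units of $\eta$ the rounded values are integers at most $2k^4$, and labels can be represented as edges from a new source. So Lemma~\ref{lem:tape}(b) applies. No division of reals is needed: the least integer $j$ with $j\tau\ge2^hx$ is found by doubling and binary search. The groups $Y'$ are valid, and costs in one of them differ by at most $k^2\eta<\tau$. Thus the edges omitted in step 4 are on no shortest path. Correctness follows by induction.

Step 1 is a binary search over the weights, using Lemma~\ref{lem:tape}(c). Consider the strong components on which Fig.~\ref{fig:ts4} is next invoked. Those from step 2 contain no $\tau$-cyclic edge, so they have fewer than $m/2$ edges in total. Those from step 4 contain only edges that are $\tau'$-cyclic, where $\tau'$ is the largest weight below $\tau$. By the choice of $\tau$ there are at most $m/2$ such edges, and they are all $\tau$-cyclic. So these components have disjoint edge sets, each of size at most $m/2$. By Lemma~\ref{lem:tape}, all other work takes $m\log^{O(1)}n$ expected steps. Summing over the $O(\log n)$ levels of recursion gives the bound.

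(b) Every number used has $O(b+\log n)$ bits, so a step of the tape machine takes $b\log^{O(1)}n$ Turing machine steps.

(c) Stop the machine at twice the bound on its expected time, and supply its random bits as input. Pippenger and Fischer \cite{pf} show that $T$ steps of a deterministic multitape Turing machine can be simulated by a circuit of size $O(T\log T)$.
\end{proof}

\section{Conclusions and Future Work}

For polynomially bounded integer weights, cycles make the shortest path problem harder by at most a polylogarithmic factor in randomized parallel work and time. The lower bounds choose the order of each sweep, and each sweep improves the lower bounds.

Two questions remain. The first is whether ladders can be built deterministically with polylogarithmically many sweeps. Randomness enters only through the trial of Fig.~\ref{fig:trial}, so this would give deterministic circuits of near-linear size for directed shortest paths. The second is whether polylogarithmically many sweeps of near-linear size suffice for real weights.

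\end{document}
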